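# Local Convergence of Recursive Estimation for Finite Hidden Markov Models without Positivity or Filter Stability

Claude

*Autonomous unpublished manuscript*

**Abstract—** The recursive maximum likelihood estimator of a finite Hidden Markov Model was shown in [9] to converge locally when all transition and read-out probabilities are positive and the information matrix is non-singular. We prove local convergence of the same algorithm, with gain of order $1/n$, for every irreducible hidden chain and every pattern of zeros that is constant near the true parameter. The filter need not forget its initial condition, and its derivative may be unbounded. For analytic parameterizations no identifiability condition is needed: the estimates converge to a single parameter that generates the true output law. For $C^2$ parameterizations it suffices that the divergence rate has a non-singular Hessian. If the algorithm starts near the true parameter at time $m$, its failure probability decays faster than any power of $m$.

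## I. INTRODUCTION

Recursive maximum likelihood is the standard on-line method for fitting a Hidden Markov Model (HMM). LeGland and Mevel [13] proved its convergence to the stationary points of the limiting contrast. Their analysis rests on exponential forgetting of the filter for primitive chains with positive read-out densities, see [14]. Related results are due to Krishnamurthy and Yin [12]. Gerencsér, Molnár-Sáska and Orlovits [9, Theorem 6.3] used the theory of Benveniste, Métivier and Priouret [3] to obtain local convergence to the true parameter, with probability close to one, for positive finite models with non-singular information.

The closest later result is that of Tadić [16]. Under a two-sided mixing bound he proved that the limiting log-likelihood of an analytic model is analytic. From the Łojasiewicz inequality he deduced convergence to a single stationary point, with no condition on the Hessian, on the event that the iterates stay in a compact set. Tadić and Doucet [17] treated particle approximations for mixing models. Surace and Pfister [15] treated diffusions, assuming ergodicity of the filter and its derivative.

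All these arguments require a stable filter. When zeros are allowed, the filter can be unstable even for a primitive chain, see Kaijser [11] and Chigansky and van Handel [7]. Analyticity can also be lost, as Han and Marcus [10] showed for the entropy rate.

We show that neither failure prevents local convergence. Our main result, Theorem 6.3, replaces positivity by irreducibility and a locally constant zero pattern. For analytic models it also removes identifiability. The algorithm is unchanged. The proof has three ingredients:

- A filter started from a single state is stable on its support, and the full filter is a finite mixture of such filters.
- The mixture weights need not be stable, but their effect on the cumulated score can be bounded.
- For analytic models the divergence rate satisfies a Łojasiewicz inequality at the true parameter, even when it is not itself analytic.

As in [9], the result is local and the read-out space is finite. Misspecified models, stationary points away from the true parameter and larger gains, which [16] covers for mixing models, are not considered.

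## II. HIDDEN MARKOV MODELS

Let $\mathcal X=\{1,\dots,N\}$ be the state space and $\mathcal Y$ a finite read-out space. The transition matrix $Q(\theta)$ and the read-out probabilities $b^i(y,\theta)$ depend on a parameter $\theta$ in an open set $D\subset\mathbb R^r$. Put
$$M_{ij}(y,\theta)=b^i(y,\theta)Q_{ij}(\theta).$$
With $\mathcal F_n=\sigma(X_0,\dots,X_n,Y_0,\dots,Y_{n-1})$ and true parameter $\theta^*$, the data satisfy
$$\mathbb P(Y_n=y,\ X_{n+1}=j\mid\mathcal F_n)=M_{X_nj}(y,\theta^*).$$
The law of $X_0$ is arbitrary.

**Condition 2.1:** The matrix $Q(\theta^*)$ is irreducible. The functions $Q$ and $b$ are $C^2$, and each of their entries that vanishes at $\theta^*$ vanishes in a neighbourhood of $\theta^*$.

This condition is assumed throughout. Its last part holds when the model is parameterized by its non-zero entries. For an analytic model with $D$ connected, the last part holds for Lebesgue almost every $\theta^*$.

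Write $\mathbb B(\varepsilon)$ for the closed ball of radius $\varepsilon$ around $\theta^*$. Fix one such ball $\mathbb B_0$ with the zero pattern constant on a neighbourhood of it. For $\theta\in\mathbb B_0$ let $P_\theta$ be the stationary law of the output. The divergence rate is
$$K(\theta)=\lim_{n\to\infty}\frac1n\sum_{v\in\mathcal Y^n}P_{\theta^*}(v)\log\frac{P_{\theta^*}(v)}{P_\theta(v)}.\tag{1}$$
Theorem 6.1 shows that $K$ exists and is $C^2$ near $\theta^*$. For positive models, the identifiability condition of [9] amounts to positive definiteness of $\nabla^2K(\theta^*)$.

**Example 2.1:** This is a parametric version of [7, Example 3.3]. The state is $(s,y)\in\{0,1\}^2$ and the read-out is $y$. The next state $(s',y')$ has $s'=s+y \bmod 2$, and $y'=1$ with probability $\theta^{(s')}$. The chain is primitive. For $\theta^*=(1/2,1/2)$,
$$K(\theta)=-\tfrac14\sum_{s=0,1}\log\big(4\theta^{(s)}(1-\theta^{(s)})\big),$$
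which has a positive definite Hessian.

The outputs are fair coin tosses. They reveal $s_n-s_0 \bmod 2$ but nothing about $s_0$, so the filter never forgets its prior. At $\theta^*$, the derivative of the posterior log-odds of $s_0$ with respect to $\theta^{(0)}$ is a symmetric random walk with steps $\pm2$. Thus the filter derivative has second moment of order $n$, and the moment condition (A1) verified in [9] fails.

**Example 2.2:** There are three states $0,+,-$. State $0$ emits $0$ and the other two emit $1$. From $\pm$ the chain stays put with probability $a_\pm=e^{\pm\theta}/2$ and otherwise moves to $0$. From $0$ it moves to $\pm$ with probabilities proportional to $a_\pm/(1-a_\pm)$. A run of ones then has length $n\ge1$ with probability proportional to $2^{-n}\cosh n\theta$. For $\theta^*=0$,
$$3K(\theta)=\log\sum_{n\ge1}2^{-n}\cosh n\theta-\sum_{n\ge1}2^{-n}\log\cosh n\theta .$$
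Here $K''(0)=0$. The first term is analytic. The coefficient of $\theta^{2k}$ in the second sum is that of $\log\cosh\theta$ multiplied by $\sum_n 2^{-n}n^{2k}\ge k^{2k}$. Since the Taylor series of $\log\cosh$ has finite radius of convergence, $K$ is not analytic at $\theta^*$.

Theorem 6.3 applies to both examples.

## III. ON-LINE ESTIMATION

The predictive filter $p_n$ is a row vector, and its derivative $W_n$ has rows $W_n^1,\dots,W_n^r$. Let $\mathbf 1$ be the column vector of ones. We start from a strictly positive probability vector $p_0=q$ and any $W_0$ with $W_0\mathbf 1=0$. Fix $\gamma>0$ and an integer $m\ge2$, and put $t_n=n+m$. With $M_n=M(Y_n,\theta_n)$, the algorithm of [9], [13] reads
$$
\begin{aligned}
H_n^a&=\frac{(W_n^aM_n+p_n\partial_aM_n)\mathbf 1}{p_nM_n\mathbf 1},&
\theta_{n+1}&=\theta_n+\frac{\gamma}{t_n}H_n,\\
p_{n+1}&=\frac{p_nM_n}{p_nM_n\mathbf 1},&
W^a_{n+1}&=\frac{W_n^aM_n+p_n\partial_aM_n}{p_nM_n\mathbf 1}-H_n^ap_{n+1}.
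\end{aligned}\tag{2}
$$
While the estimates stay in $\mathbb B_0$, the vector $p_n$ charges $X_n$, so the denominators are almost surely positive.

We work with the cumulated score $S_n=H_0+\dots+H_{n-1}$. Hold the realized estimates fixed and shift all of them by the same small vector $u$:
$$Z_n(u)=(q+u^TW_0)M(Y_0,\theta_0+u)\cdots M(Y_{n-1},\theta_{n-1}+u)\mathbf 1 .$$
By induction, $p_n$ and $W_n$ are the value and the derivative at $u=0$ of the corresponding normalized row vector. Hence
$$S_n=\nabla\log Z_n(0).\tag{3}$$

Below, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $n$, $m$, $\theta_0$ or the law of $X_0$.

## IV. A PERTURBED GRADIENT SCHEME

Example 2.1 rules out the scheme of [3], so we use a deterministic statement instead. It is a form of the classical Łojasiewicz length argument, used for HMMs in [16].

**Condition 4.1:** In a neighbourhood of $\theta^*$ the function $K$ is non-negative and $C^2$, $K(\theta^*)=0$, and $|\nabla K|\ge cK^\alpha$ for some $1/2<\alpha<1$.

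**Theorem 4.1:** Let Condition 4.1 hold on a neighbourhood of $\mathbb B(2\varepsilon)$, and let $0<\beta<1$ and $A>0$. Let $\tau$ be the first exit time of a sequence $(\theta_n)$ from $\mathbb B(\varepsilon)$. Suppose that
$$\theta_{n+1}=\theta_n+\frac\gamma{t_n}\big(-\nabla K(\theta_n)+E_{n+1}-E_n\big),\qquad n<\tau,$$
where $E_0=0$ and $|E_n|\le At_n^{1-\beta}$ for all finite $n\le\tau$.

(a) There are $\delta>0$ and $m_0$, depending only on $K,\varepsilon,\gamma,\beta,A$, such that $|\theta_0-\theta^*|<\delta$ and $m\ge m_0$ imply $\tau=\infty$.

(b) Whenever $\tau=\infty$, the sequence converges to a zero of $K$, and $K(\theta_n)=o(1/\log n)$.

(c) If moreover the limit is $\theta^*$ and the least eigenvalue $\lambda$ of $\nabla^2K(\theta^*)$ satisfies $\gamma\lambda>\beta$, then $|\theta_n-\theta^*|=O(n^{-\beta})$.

The proofs for this section and the next are in the Appendix.

## V. FILTERS STARTED FROM A SINGLE STATE

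Draw an edge from $i$ to $j$ with label $y$ if $M_{ij}(y,\theta^*)>0$. For $R\subset\mathcal X$ and a word $v$, let $R\cdot v$ be the set of endpoints of the paths that start in $R$ and have label $v$. Write $i\cdot v$ for $\{i\}\cdot v$, and $1_R$ for the indicator row vector of $R$.

Let $\mathcal R$ be the family of all sets $i\cdot v$, the empty word being allowed. Fix a member $R^\circ$ of largest cardinality. Let $\mathcal R_0$ consist of the non-empty sets of the form $R^\circ\cdot v$.

**Lemma 5.1:** There is a non-empty word $w$, labelling some path, with the following property. If $R\in\mathcal R$ and $R\cdot w\neq\emptyset$, then $R\cdot w\in\mathcal R_0$, and $j\cdot w$ is either empty or equal to $R\cdot w$ for each $j\in R$.

Thus Kaijser's subrectangularity [11] always holds after restriction to the rows in a set $R\in\mathcal R$. The proof uses maximal rows and columns, a device from automata theory, see [4, Chapter 9]. The underlying structure is known in symbolic dynamics through transition classes, see [1], [2]. The enlargement of the output used next is analogous to Yoo's decomposition [19].

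### A. Limiting log-likelihoods

Let $R_0\in\mathcal R$ and $R_{n+1}=R_n\cdot Y_n$. Then $V_n=(X_n,R_n)$ is a finite Markov chain. Call a closed communicating class *live* if its sets $R$ are non-empty. In every other closed class all the sets are empty.

**Lemma 5.2:** The set $\mathcal C_0=\{(j,R):R\in\mathcal R_0,\ j\in R\}$ is a live class, and the chain enters it almost surely if $X_0\in R_0$. Every set occurring in a live class belongs to $\mathcal R_0$.

For a live class $\mathcal C$, let $\mathbb E_{\mathcal C}$ refer to the chain that is stationary in $\mathcal C$ under $\theta^*$. Put
$$\Lambda_{\mathcal C}(\theta)=\lim_{n\to\infty}\frac1n\mathbb E_{\mathcal C}\log 1_{R_0}M(Y_0,\theta)\cdots M(Y_{n-1},\theta)\mathbf 1 .$$
Write $\Lambda=\Lambda_{\mathcal C_0}$ and $K_0=\Lambda(\theta^*)-\Lambda$.

**Theorem 5.1:** These limits exist and are $C^2$ on $\mathbb B_0$. We have $K_0\ge0$, and $K_0(\theta)=0$ implies $P_\theta=P_{\theta^*}$. For each live class, either $\Lambda_{\mathcal C}\equiv\Lambda$ or $\Lambda_{\mathcal C}(\theta^*)<\Lambda(\theta^*)$.

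**Theorem 5.2:** If $Q$ and $b$ are real analytic near $\theta^*$, then $K_0$ satisfies Condition 4.1.

### B. Time-varying parameters

For each state $i$ put $R_n^i=i\cdot Y_0\cdots Y_{n-1}$. The chain $(X_n,R^i_n)$ enters a random closed class $\mathcal C_i$. The first time $T$ by which all $N$ chains have done so has a geometric tail. We say that $i$ *survives* if $\mathcal C_i$ is live, and that $i$ is *dominant* if in addition $\Lambda_{\mathcal C_i}\equiv\Lambda$. By Lemma 5.2, the state $X_0$ is dominant.

Let $(\vartheta_n)$ be any $(\mathcal F_n)$-adapted sequence in $\mathbb B_0$. When $R^i_n\ne\emptyset$, put
$$L^i_n(u)=\log 1_{\{i\}}M(Y_0,\vartheta_0+u)\cdots M(Y_{n-1},\vartheta_{n-1}+u)\mathbf 1 .$$
Write $L_n^i$ and $\nabla L_n^i$ for its value and gradient at $u=0$, and let $g^i_n=L^i_{n+1}-L^i_n$. A star marks the quantities belonging to the constant sequence $\vartheta_n=\theta^*$.

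**Theorem 5.3:** There are random variables $\xi_n\ge1$, depending only on the observations, and $\zeta_n\ge0$, such that for every $p\ge2$
$$\|\xi_n\|_p\le C_p,\qquad \|\zeta_n\|_p\le C_p\sqrt{n+1},\qquad \sum_{k<n}\xi_k^2\le Cn+\zeta_n .\tag{4}$$
With $J_n=\sum_{k<n}\xi_k|\vartheta_{k+1}-\vartheta_k|$, every surviving $i$ satisfies, for all $n$,
$$\Big|L^i_n-\sum_{k<n}\Lambda_{\mathcal C_i}(\vartheta_k)\Big|+\Big|\nabla L^i_n-\sum_{k<n}\nabla\Lambda_{\mathcal C_i}(\vartheta_k)\Big|\le\zeta_n+CJ_n,\tag{5}$$
$$|\nabla L^i_{n+1}-\nabla L^i_n|\le C\xi_n,\qquad |g^i_n-g^{*i}_n|\le C\xi_n\max_{k\le n}|\vartheta_k-\theta^*|.\tag{6}$$
The constants do not depend on the sequence $(\vartheta_n)$.

## VI. VERIFICATION OF THE CONDITIONS FOR HMMS

We now check the hypotheses of Theorem 4.1 for algorithm (2), beginning with the mean field.

**Condition 6.1:** At least one of the following holds:

(I) $Q$ and $b$ are real analytic near $\theta^*$;

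(II) $\nabla^2K(\theta^*)$ is positive definite.

**Theorem 6.1:** Near $\theta^*$ the limit (1) exists and equals $K_0$. Condition 6.1 implies Condition 4.1.

*Proof:* By Theorem 5.1, near $\theta^*$ we have $\Lambda_{\mathcal C}\le\Lambda$ for all live classes. Apply (5) with $\vartheta_n=\theta$, noting that $\zeta_n/n\to0$ almost surely by (4). The stationary distribution of $Q(\theta)$ is positive, so
$$\frac1n\log P_\theta(Y_0\cdots Y_{n-1})\longrightarrow\max_{i\text{ surviving}}\Lambda_{\mathcal C_i}(\theta)=\Lambda(\theta).$$
The left side is bounded, so its mean converges too. This gives $K=K_0$. In case (I) use Theorem 5.2. In case (II) use $K\le C|\theta-\theta^*|^2$ and $|\nabla K|\ge c|\theta-\theta^*|$. ∎

The next theorem bounds the error term. It needs only Condition 2.1, and it is proved in the Appendix.

**Theorem 6.2:** Fix $\gamma,q,W_0$ and $0<\beta<1/2$, and let $\varepsilon$ be sufficiently small. Run (2) from $\theta_0\in\mathbb B(\varepsilon)$ until its exit time $\tau$ from this ball. Put
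$$E_n=S_n+\sum_{k<n}\nabla K(\theta_k),\qquad \Upsilon=\sup_{n\le\tau,\ n<\infty}\frac{|E_n|}{t_n^{1-\beta}}.$$
Then $\Upsilon<\infty$ almost surely. There is a constant $A$ such that $\mathbb P(\Upsilon>A)\le C_sm^{-s}$ for every $s>0$.

We arrive at the main result.

**Theorem 6.3:** Consider a finite HMM satisfying Conditions 2.1 and 6.1. Fix $\gamma,q,W_0$ and $0<\beta<1/2$. There is $\varepsilon>0$ such that the following holds for every compact $D_0\subset\mathbb B(\varepsilon)$ with $\theta^*$ in its interior. Let $\tau_0$ be the exit time of algorithm (2) from $D_0$.

(a) Let $\theta_0\in D_0$ and $m\ge2$ be arbitrary. Almost surely on $\{\tau_0=\infty\}$, the estimates converge to a point $\theta_\infty$, and
$$P_{\theta_\infty}=P_{\theta^*},\qquad K(\theta_n)=o(1/\log n).$$
In case (II), $\theta_\infty=\theta^*$. If also $\beta<\gamma\lambda$, where $\lambda$ is the least eigenvalue of $\nabla^2K(\theta^*)$, then $|\theta_n-\theta^*|=O(n^{-\beta})$.

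(b) There is $\delta>0$ such that, for $|\theta_0-\theta^*|<\delta$ and every $s>0$,
$$\mathbb P(\tau_0<\infty)\le C_sm^{-s}.$$

(c) Let $|\theta_0-\theta^*|<\delta$. At each exit from $D_0$, reset $(\theta_n,p_n,W_n)$ to $(\theta_0,q,W_0)$ without resetting the gain. Then there are almost surely finitely many resets, and the conclusions of (a) hold with probability one.

*Proof:* Choose $\varepsilon$ so small that Theorems 4.1, 6.1 and 6.2 apply to it and to every smaller radius. In case (II), require also that $\theta^*$ be the only zero of $K$ in $\mathbb B(\varepsilon)$. By the definition of $E_n$, algorithm (2) has the form required in Theorem 4.1.

For (a), apply parts (b) and (c) of Theorem 4.1 pathwise with $A=1+\Upsilon$, and then Theorem 5.1.

For (b), take a ball $\mathbb B(\varepsilon')\subset D_0$. Apply Theorem 6.2 and Theorem 4.1(a) with radius $\varepsilon'$. The values $m<m_0$ are covered by enlarging $C_s$.

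For (c), condition on $\mathcal F_\sigma$ at a reset time $\sigma$. The next run is algorithm (2) with $m+\sigma$ in place of $m$ and initial hidden state $X_\sigma$. By (b), the conditional probability of another reset is at most $1/2$ once the number of past resets exceeds a fixed constant. So almost surely some run never ends, and (a) applies to that run. ∎

## VII. APPENDIX

### Proof of Theorem 4.1

Put $\gamma_n=\gamma/t_n$ and $x_n=\theta_n-\gamma_nE_n$, so that $|x_n-\theta_n|\le\gamma At_n^{-\beta}$. Consider indices $n<\tau$ for which $t_n$ exceeds a sufficiently large constant. Then
$$x_{n+1}=x_n-\gamma_n\big(\nabla K(x_n)+e_n\big),\qquad e_n=\nabla K(\theta_n)-\nabla K(x_n)-E_{n+1}/t_{n+1}.$$
Here $|e_n|\le Ct_n^{-\beta}$ and $x_n,x_{n+1}\in\mathbb B(2\varepsilon)$. Taylor's formula gives
$$K(x_{n+1})\le K(x_n)-\tfrac12\gamma_n|\nabla K(x_n)|^2+C\gamma_nt_n^{-2\beta}.$$
Set $\Phi_n=K(x_n)+A't_n^{-2\beta}$ and $G_n=|\nabla K(x_n)|+t_n^{-\beta}$. Since $t_n^{-2\beta}-t_{n+1}^{-2\beta}\ge c\gamma_nt_n^{-2\beta}$, a large $A'$ and Condition 4.1 give
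$$\Phi_n-\Phi_{n+1}\ge c\gamma_nG_n^2,\qquad \Phi_n^\alpha\le CG_n.\tag{7}$$
By concavity,
$$\Phi_n^{1-\alpha}-\Phi_{n+1}^{1-\alpha}\ge(1-\alpha)\Phi_n^{-\alpha}(\Phi_n-\Phi_{n+1})\ge c\gamma_nG_n\ge c|x_{n+1}-x_n|.\tag{8}$$

If $m$ is large, (8) holds from $n=0$ on. For finite $n\le\tau$ we get
$$|\theta_n-\theta^*|\le|\theta_0-\theta^*|+C\big(K(\theta_0)+A'm^{-2\beta}\big)^{1-\alpha}+\gamma Am^{-\beta}.$$
This is below $\varepsilon$ for small $\delta$ and large $m_0$, which proves (a).

If $\tau=\infty$, then (8) holds for all large $n$, so $x_n$ and $\theta_n$ converge. By (7) and convexity, $\Phi_{n+1}^{1-2\alpha}\ge\Phi_n^{1-2\alpha}+c\gamma_n$. Hence $\Phi_n=O((\log n)^{-1/(2\alpha-1)})$, which proves (b).

For (c), choose $\beta<a<\gamma\lambda$. For large $n$,
$$|x_{n+1}-\theta^*|\le(1-a/t_n)|x_n-\theta^*|+Ct_n^{-1-\beta},$$
and induction gives the rate. ∎

### Proof of Lemmas 5.1 and 5.2

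Write $R^\circ=i\cdot v$. For a word $x$ and a state $j$, let $\operatorname{col}(x,j)=\{k:j\in k\cdot x\}$. Choose such a set $I=\operatorname{col}(v',i')$ of largest cardinality. If $x$ labels a path from $i'$ to $i$, then $\operatorname{col}(v'x,i)\supset I$, and maximality gives equality. So we may assume $i'=i$. Put $z=v'v$. Then $k\cdot z\supset R^\circ$ for every $k\in I$.

Suppose that $R\in\mathcal R$ meets $I$. The set $R\cdot z\in\mathcal R$ contains $R^\circ$, so it equals $R^\circ$. If $k\in R$ and $j\in k\cdot z$, then $j\in R^\circ$. Thus $\operatorname{col}(z,j)\supset I\cup\{k\}$, and maximality forces $k\in I$. Therefore
$$k\cdot z\in\{\emptyset,R^\circ\}\quad\text{for all }k\in R.\tag{9}$$

Call a word $x$ *good for* $R$ if it has the property in Lemma 5.1 for this particular $R$, which includes the case $R\cdot x=\emptyset$. Appending letters preserves goodness. If $R\cdot x\ne\emptyset$, let $x'$ label a path from $R\cdot x$ to $I$. By (9), applied to $R\cdot xx'$, the word $xx'z$ is good for $R$, and it labels a path. Now start with the label of any edge. Go through the members $R$ of $\mathcal R$, extending the current word $x$ in this way whenever $R\cdot x\ne\emptyset$. The final word proves Lemma 5.1.

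The relation $X_n\in R_n$ is preserved by the chain, and $\mathcal C_0$ is closed. Let $j\in R\in\mathcal R$, and let $x$ label a path from $j$ to $i$. Maximality gives $R\cdot xv=j\cdot xv=R^\circ$. Hence every state of $\mathcal C_0$ is accessible from $(j,R)$. This proves the first assertion of Lemma 5.2.

In a live class the word $w$ eventually occurs, and the set that follows it lies in $\mathcal R_0$. All states of the class are accessible from there, so all its sets lie in $\mathcal R_0$. ∎

### Two auxiliary lemmas

For a real vector $\varphi$ indexed by the edges, let $M_\varphi(y)$ have entry $e^{\varphi(i,y,j)}$ on the edge $(i,y,j)$ and zero elsewhere. Then $M(y,\theta)=M_{\varphi(\theta)}(y)$, where $\varphi(\theta)$ is as smooth as $Q$ and $b$.

Let $R\in\mathcal R$ and $y=y_0\cdots y_l$ with $R\cdot y\neq\emptyset$. Put
$$h_l(\varphi_0,\dots,\varphi_l;R,y)=\log\frac{1_RM_{\varphi_0}(y_0)\cdots M_{\varphi_l}(y_l)\mathbf 1}{1_RM_{\varphi_0}(y_0)\cdots M_{\varphi_{l-1}}(y_{l-1})\mathbf 1}.$$
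Define $f_0=h_0$ and, for $l\ge1$,
$$f_l=h_l(\varphi_0,\dots,\varphi_l;R,y)-h_{l-1}(\varphi_1,\dots,\varphi_l;R\cdot y_0,y_1\cdots y_l).$$
Set $f_l=0$ if $R\cdot y=\emptyset$. When $R_n\ne\emptyset$, telescoping gives
$$\log 1_{R_0}M_{\varphi_0}(Y_0)\cdots M_{\varphi_{n-1}}(Y_{n-1})\mathbf 1=\log|R_0|+\sum_{k+l<n}f_l(\varphi_k,\dots,\varphi_{k+l};R_k,Y_k\cdots Y_{k+l}).\tag{10}$$
Here and below $k,l\ge0$. Let $\nu(y)$ be the largest number of disjoint occurrences of $w$ in $y$.

**Lemma 7.1:** For every bounded cube there is $0<\rho<1$ with the following property. If all $\varphi_k$ lie in the cube, each partial derivative of $f_l$ of order $j\ge0$ is bounded in absolute value by $C_j\rho^{\nu(y)/(j+1)}$, uniformly in $l,R,y$.

*Proof:* For non-negative vectors $x,x'$ with the same non-empty support, let
$$d(x,x')=\max_{a,b}\log\frac{x_ax'_b}{x_bx'_a},$$
where $a,b$ range over the support. Multiplication by a non-negative matrix does not increase $d$, provided the images are non-zero. By Birkhoff's theorem [6], a rectangular matrix whose entries lie between two positive constants contracts $d$ by a factor $\rho<1$ depending only on these constants.

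We first prove the case $j=0$, on the cube enlarged by $1$ in every direction. It is clear for $l=0$. For $l\ge1$, the vectors $1_RM_{\varphi_0}(y_0)$ and $1_{R\cdot y_0}$ have the same support and are at distance at most $C$. Multiply both by $M_{\varphi_1}(y_1)\cdots M_{\varphi_{l-1}}(y_{l-1})$. At an occurrence of $w$, their common support lies in $\mathcal R$. By Lemma 5.1, the matrix of that occurrence discards some coordinates and applies a positive rectangular block to the rest. The resulting vectors therefore satisfy $d(x,x')\le C\rho^{\nu(y)-2}$. With $\chi=M_{\varphi_l}(y_l)\mathbf 1$,
$$|f_l|=\Big|\log\frac{x\chi}{x\mathbf 1}-\log\frac{x'\chi}{x'\mathbf 1}\Big|\le d(x,x').$$

Next, $f_l$ is a signed sum of at most four functions of the form $\log\sum_{\text{paths}}\exp\sum_k\varphi_k(e_k)$, where $e_k$ is the $k$-th edge of the path. A partial derivative of order $j\ge1$ of such a function is a joint cumulant of $j$ indicator variables. It is therefore bounded by a constant depending only on $j$.

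Consequently a partial derivative of $f_l$ of order $j$ differs by at most $C_js$ from the corresponding iterated difference quotient with step $s\le1/j$. That quotient is at most $C_j\rho^{\nu(y)}s^{-j}$ in absolute value. Take $s=\rho^{\nu(y)/(j+1)}/j$. ∎

Fix a cube containing $\varphi(\mathbb B_0)$ and put $\kappa_{k,l}=\rho^{\nu(Y_k\cdots Y_{k+l})}$. By irreducibility, any block of $N+|w|$ outputs contains $w$ with probability at least $c$, given the past. Hence, for every $s>0$,
$$\mathbb E(\kappa_{k,l}^s\mid\mathcal F_k)\le C_se^{-c_sl}.\tag{11}$$
Define
$$F_{k,l}(\theta)=f_l(\varphi(\theta),\dots,\varphi(\theta);R_k,Y_k\cdots Y_{k+l}).$$
By Lemma 7.1, its derivatives of order at most two are bounded by $C(l+1)^2\kappa_{k,l}^{1/3}$.

**Lemma 7.2:** Let $\psi_{k,l}$ be $\mathcal F_{k+l+1}$-measurable with $|\psi_{k,l}|\le C(l+1)^8\kappa_{k,l}^{1/3}$, and let $\Psi_k=\sum_l\psi_{k,l}$. Then $|\mathbb E(\Psi_k\mid\mathcal F_k)|\le C$ and, for $p\ge2$,
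$$\Big\|\sum_{k<n}\big(\Psi_k-\mathbb E(\Psi_k\mid\mathcal F_k)\big)\Big\|_p\le C_p\sqrt n .$$

*Proof:* The first bound follows from (11), which also gives $\|\psi_{k,l}\|_p\le C_pe^{-c_pl}$. Fix $l$. Along each residue class of $k$ modulo $l+1$, the variables $\psi_{k,l}-\mathbb E(\psi_{k,l}\mid\mathcal F_k)$ are martingale differences. Burkholder's inequality bounds the $L^p$ norm of their sum over all $k<n$ by $C_p(l+1)e^{-c_pl}\sqrt n$. Sum over $l$. ∎

### Proof of Theorem 5.1

By (10), (11) and stationarity,
$$\Lambda_{\mathcal C}(\theta)=\sum_l\mathbb E_{\mathcal C}F_{0,l}(\theta).\tag{12}$$
The series converges uniformly together with its first two derivatives.

A *marked word* is a pair $\bar v=(R,v)$ with $R\in\mathcal R_0$, $v$ non-empty and $R\cdot v\ne\emptyset$. Its length is $|v|$. It occurs at time $k$ if $R_k=R$ and the output from time $k$ begins with $v$. Let $P^{\mathcal C}(\bar v)$ be the probability of this event under $\mathbb E_{\mathcal C}$. By Lemma 5.2, $P^{\mathcal C}$ is a probability distribution on the marked words of each length.

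Let $\Pi_\theta$ be the transition matrix of $(V_n)$ on $\mathcal C_0$ when the parameter is $\theta$, and let $\mu_\theta$ be its stationary distribution. The corresponding stationary probability of $\bar v$ is
$$\bar P_\theta(\bar v)=\mu_\theta(\cdot,R)M(v_0,\theta)\cdots M(v_{|v|-1},\theta)\mathbf 1.\tag{13}$$
By Lemma 5.2, $c1_R\le\mu_\theta(\cdot,R)\le1_R$ on $\mathbb B_0$. Put
$$\Delta_n(\mathcal C,\theta)=\sum_{|\bar v|=n}P^{\mathcal C}(\bar v)\log\frac{P^{\mathcal C}(\bar v)}{\bar P_\theta(\bar v)}.$$
In every live class the stationary output has law $P_{\theta^*}$. Adding the mark $R_0$ changes the entropy of $n$ outputs by at most $N\log2$. The entropy terms in $\Delta_n(\mathcal C,\theta)$ and in $\Delta_n(\mathcal C_0,\theta^*)=0$ therefore differ by $O(1)$. Subtracting,
$$\Delta_n(\mathcal C,\theta)/n\longrightarrow\Lambda(\theta^*)-\Lambda_{\mathcal C}(\theta).\tag{14}$$

Fix $\bar v$, and let $O_n$ count its occurrences within the first $n$ outputs. This count is a function of $(R_0,Y_0\cdots Y_{n-1})$. We have
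$$\sum_{k<n}(\Pi_\theta^k-\mathbf 1\mu_\theta)=(I-\Pi_\theta^n)(I-\Pi_\theta+\mathbf 1\mu_\theta)^{-1},$$
which is bounded uniformly in $n$ and $\theta\in\mathbb B_0$. So, for the stationary chain with parameter $\theta$, the increments of the Doob martingale of $O_n$ are bounded by a constant depending only on $\bar v$. Hoeffding's lemma bounds the logarithmic moment generating function of the centred count by $C_{\bar v}s^2n$, for all real $s$. The variational inequality for relative entropy then gives
$$\Delta_n(\mathcal C,\theta)\ge s(n-|v|+1)\big(P^{\mathcal C}(\bar v)-\bar P_\theta(\bar v)\big)-C_{\bar v}s^2n .$$
Divide by $n$, pass to the limit and optimize over $s$:
$$\Lambda(\theta^*)-\Lambda_{\mathcal C}(\theta)\ge c_{\bar v}\big(P^{\mathcal C}(\bar v)-\bar P_\theta(\bar v)\big)^2,\qquad\theta\in\mathbb B_0.\tag{15}$$

Take $\mathcal C=\mathcal C_0$. Then $K_0\ge0$, and $K_0(\theta)=0$ implies $\bar P_\theta=\bar P_{\theta^*}$. Summing over the marks gives $P_\theta=P_{\theta^*}$.

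Now take $\theta=\theta^*$. Either $\Lambda_{\mathcal C}(\theta^*)<\Lambda(\theta^*)$, or $P^{\mathcal C}=P^{\mathcal C_0}$ on all marked words. In the latter case $\Lambda_{\mathcal C}\equiv\Lambda$ by definition. ∎

### Proof of Theorem 5.2

The use of ideals and resolution of singularities for statistical divergences follows Watanabe [18]. The passage from a monomial to a gradient inequality follows Feehan [8]. What must be shown is that the possibly non-analytic function $K_0$ can also be put in monomial form.

Shrink $\mathbb B_0$ so that $Q$ and $b$, and hence $\mu_\theta$, are analytic on a neighbourhood of it. For $n\ge1$ put $K_n=\Delta_n(\mathcal C_0,\cdot)/n$. By (14), $K_n\to K_0$ pointwise.

*Step 1: All derivatives converge.* In (13), absorb $\mu_\theta(j,R)$ into the first matrix by adding $\log\mu_\theta(j,R)$ to the weights of the edges leaving $j\in R$. Then $\log\bar P_\theta$ has the expansion (10), with all weight vectors analytic in $\theta$ and lying in one sufficiently large cube. By Lemma 7.1, a $\theta$-derivative of order $j$ of the $(k,l)$ term is bounded by $C_j(l+1)^j\kappa_{k,l}^{1/(j+1)}$. By (11), each derivative of $K_n$ is bounded uniformly in $n$. The Arzelà–Ascoli theorem shows that $K_0$ is $C^\infty$ and that all derivatives converge.

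*Step 2: Comparison with one analytic function.* By (13), each difference $d_{\bar v}(\theta)=\bar P_\theta(\bar v)-\bar P_{\theta^*}(\bar v)$ is a polynomial in the finitely many entries of $\mu_\theta$ and of the matrices $M(y,\theta)$. By Hilbert's basis theorem, finitely many of these polynomials generate the ideal of all of them. Let $\Gamma(\theta)$ be the sum of the squares of the corresponding differences. It is analytic, and $d_{\bar v}^2\le C_{\bar v}\Gamma$ on $\mathbb B_0$ for every $\bar v$.

Relative entropy is at most the $\chi^2$-divergence. Together with (15) this gives
$$0\le K_n\le C_n\Gamma\quad(n\ge1),\qquad K_0\ge c\Gamma .\tag{16}$$
No bound on the growth of $C_n$ will be needed. If $\Gamma\equiv0$, then $K_0\equiv0$ and we are done.

*Step 3: Monomial form.* We use the following version of Hironaka's theorem, see [5, Section 4]. If $\Gamma\not\equiv0$ is real analytic on an open ball, there is a proper surjective analytic map $\sigma$ from an analytic manifold onto the ball, with the following property. Every point of the manifold has centred local coordinates $z$ in which $\Gamma\circ\sigma$ is a monomial $z^k=\prod_j z_j^{k_j}$ times a non-vanishing analytic function.

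Take such coordinates, on a small cube, at a point of $\sigma^{-1}(\theta^*)$. Then $|k|=\sum_jk_j\ge1$. By the first part of (16),
$$\partial_j^a(K_n\circ\sigma)=0\quad\text{on }\{z_j=0\},\qquad 0\le a<k_j .$$
By Step 1 the same identities hold for $K_0\circ\sigma$. Apply Taylor's formula with integral remainder in each variable in turn. It gives $K_0\circ\sigma=z^kU(z)$ with $U$ smooth. By the second part of (16), $|U|\ge c$.

*Step 4: The inequality.* At a point where $z^k\ne0$, choose $j$ with $k_j\ge1$ and $|z_j|$ minimal. Then $|z_j|\le C(K_0\circ\sigma)^{1/|k|}$. For $z$ near $0$,
$$z_j\partial_j(K_0\circ\sigma)=\big(k_j+z_j\partial_jU/U\big)\,K_0\circ\sigma\ge\tfrac12K_0\circ\sigma .$$
The derivative of $\sigma$ is locally bounded. Hence $|\nabla K_0|\ge cK_0^{1-1/|k|}$ at $\sigma(z)$. This is trivially true where $z^k=0$.

Finitely many such neighbourhoods cover the compact set $\sigma^{-1}(\theta^*)$. Since $\sigma$ is proper and onto, their images cover a neighbourhood of $\theta^*$. Choose $\alpha\in(1/2,1)$ larger than all the exponents obtained. ∎

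### Proof of Theorem 5.3

Put
$$\xi_j=1+\sum_{k\le j\le k+l}(l+1)^2\kappa_{k,l}^{1/3}.$$
For each $l$ there are at most $l+1$ terms, so (11) bounds all moments of $\xi_j$. The Cauchy–Schwarz inequality with weights $(l+1)^{-3}$ gives
$$\sum_{j<n}\xi_j^2\le2n+C\sum_{k<n}\sum_l(l+1)^8\kappa_{k,l}^{1/3}.$$
By Lemma 7.2, this is at most $Cn$ plus a term whose $L^p$ norm is at most $C_p\sqrt n$.

Fix $i$ and take $R_k=R^i_k$. Let
$$\tilde F_{k,l}(u)=f_l\big(\varphi(\vartheta_k+u),\dots,\varphi(\vartheta_{k+l}+u);R_k,Y_k\cdots Y_{k+l}\big).$$
If $i$ survives, (10) gives $L^i_n(u)=\sum_{k+l<n}\tilde F_{k,l}(u)$. Lemma 7.1, applied to the terms with $k+l=n$, proves both bounds in (6).

We prove the gradient part of (5) by three successive replacements. The other part is identical, with the gradients omitted.

*Freezing the parameter.* By Lemma 7.1,
$$|\nabla\tilde F_{k,l}(0)-\nabla F_{k,l}(\vartheta_k)|\le C(l+1)^2\kappa_{k,l}^{1/3}\sum_{j=k}^{k+l-1}|\vartheta_{j+1}-\vartheta_j|.$$
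The terms $\nabla F_{k,l}(\vartheta_k)$ with $k<n\le k+l$ contribute at most $C\xi_n$ in total. Thus
$$\Big|\nabla L_n^i-\sum_{k<n}\sum_l\nabla F_{k,l}(\vartheta_k)\Big|\le C\xi_n+CJ_n .$$

*Conditioning.* Put $\bar F(\theta,v)=\sum_l\mathbb E(\nabla F_{0,l}(\theta)\mid V_0=v)$. This function is bounded and Lipschitz in $\theta$. Since $\vartheta_k$ is $\mathcal F_k$-measurable, Lemma 7.2 lets us replace the double sum by $\sum_{k<n}\bar F(\vartheta_k,V_k)$. The error has $L^p$ norm at most $C_p\sqrt n$.

*Averaging.* As in [3], we solve a Poisson equation, here only for the finite chain $(V_k)$. Let $\Pi$ be its transition matrix on $\mathcal X\times\mathcal R$, and let $\bar\Pi$ be the Cesàro limit of the powers of $\Pi$. The function $G=(I-\Pi+\bar\Pi)^{-1}\bar F$ is bounded and Lipschitz in $\theta$, and $G-\Pi G=\bar F-\bar\Pi\bar F$. Therefore
$$\begin{aligned}\sum_{k<n}(\bar F-\bar\Pi\bar F)(\vartheta_k,V_k)={}&\sum_{k<n}\big[G(\vartheta_k,V_{k+1})-\Pi G(\vartheta_k,V_k)\big]\\&+\sum_{k<n}\big[G(\vartheta_k,V_k)-G(\vartheta_k,V_{k+1})\big].\end{aligned}$$
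The first sum on the right is a martingale with bounded increments. Summation by parts bounds the second by $C(1+J_n)$. Finally, if $i$ survives and $k\ge T$, then (12) gives $\bar\Pi\bar F(\vartheta_k,V_k)=\nabla\Lambda_{\mathcal C_i}(\vartheta_k)$. The earlier terms cost at most $CT$.

The martingales and centred sums above are defined whether or not $i$ survives, so their moment bounds involve no conditioning on survival. Let $\zeta_n$ be the sum of their absolute values over all $i$, plus $C(1+T+\xi_n)$. Then (4) and (5) hold. ∎

### Proof of Theorem 6.2

We may assume $\beta\ge3/10$. Put $\eta=(1/2-\beta)/2$, so that $0<\eta\le1/10$. Let $\vartheta_n=\theta_n$ for $n<\tau$ and $\vartheta_n=\theta_{\tau-1}$ for $n\ge\tau$. This sequence is adapted and lies in $\mathbb B(\varepsilon)$. We apply Theorem 5.3 to it and to the constant sequence $\theta^*$.

Let $d^i_k=g^{*i}_k-g_k^{*X_0}$, with $d^i_k=-\infty$ if $R^i_{k+1}=\emptyset$. Given $X_0,Y_0,\dots,Y_{k-1}$, the conditional law of $Y_k$ is $\exp g_k^{*X_0}$, viewed as a function of $Y_k$. The function $\exp g_k^{*i}$ is also a probability distribution when $R_k^i\ne\emptyset$. So the conditional mean of $e^{d_k^i}$ is at most $1$, and
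$$U^i_n=\prod_{k<n}\frac{1+e^{d^i_k}}2$$
is a non-negative supermartingale. In particular $\mathbb P(\sup_n\log U^i_n>x)\le e^{-x}$.

Let $\Xi\ge1$ be the least number such that, for all $n$,
$$\zeta_n+\zeta_n^*+T+\max_i\log^+U^i_n\le\Xi\,t_n^{1/2+\eta},\qquad \xi_n\le\Xi\,t_n^\eta .\tag{17}$$
By (4) and Markov's inequality, $\mathbb P(\Xi>x)\le C_px^{-p}\sum_nt_n^{-p\eta}$ for $x\ge1$ and every $p\ge2$. Hence $\Xi$ is almost surely finite, and $\mathbb P(\Xi>1)\le C_sm^{-s}$ for every $s$.

Write $C_\Xi$ for a finite deterministic function of $\Xi$ that does not depend on $m$ or $n$. It suffices to prove $\Upsilon\le C_\Xi$. In the rest of the proof, constants written $C$, $C_1$ or $c$ depend neither on $\Xi$ nor on the sufficiently small $\varepsilon$.

*Step 1: Only dominant states matter.* By (3), for $n\le\tau$,
$$S_n=\sum_i\omega_n^iS_n^i,\qquad \omega^i_n\propto q_ie^{L^i_n},\qquad S^i_n=\nabla L^i_n+(W_0)_{\cdot i}/q_i .$$
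The sum runs over the $i$ with $R^i_n\ne\emptyset$, and the weights sum to one. The gradient $\nabla L^i_n$ is an average, over paths, of sums of $n$ bounded terms. Thus $|S^i_n|\le C(n+1)$ and $|S_n|\le C(n+1)$.

By Theorem 5.1 there is $c>0$ such that, near $\theta^*$, every live class with $\Lambda_{\mathcal C}\not\equiv\Lambda$ has $\Lambda_{\mathcal C}\le\Lambda-3c$. By (4), we have the crude bound $J_n\le2\varepsilon(Cn+\zeta_n)$. Let $i$ be surviving but not dominant. For small $\varepsilon$, (5) gives
$$L^i_n-L^{X_0}_n\le-2cn+C\Xi t_n^{1/2+\eta}.$$
Choose $n_0=\lceil C_\Xi m^{1/2+\eta}\rceil\ge T$ so that the right side is at most $-cn$ for $n\ge n_0$. Let $\hat\omega^i_n$ be the weights renormalized over the dominant states, and put $\hat S_n=\sum_{i\text{ dominant}}\hat\omega^i_nS^i_n$. Then
$$|S_n-\hat S_n|\le C(n+1)e^{-cn}\le C,\qquad n_0\le n\le\tau.\tag{18}$$

*Step 2: At $\theta^*$, dominant states make nearly the same predictions.* For dominant $i$, (5) gives $|L_n^{*i}-L_n^{*X_0}|\le2\zeta^*_n$. Therefore
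$$\sum_{k<n}\log\cosh(d^i_k/2)=\log U^i_n-\tfrac12\big(L_n^{*i}-L_n^{*X_0}\big)\le\Xi t_n^{1/2+\eta}.$$
Put $\delta_k=\sum_{i\text{ dominant}}\min(1,|d^i_k|)$. Since $\log\cosh(x/2)\ge c\min(1,x^2)$, the Cauchy–Schwarz inequality and (17) give
$$\sum_{k<n}\xi_k\delta_k\le C_\Xi t_n^{3/4+3\eta/2}\le C_\Xi t_n^{9/10}.$$
Summation by parts in this bound and in (4) yields
$$\sum_{k\ge0}\frac{\xi_k\delta_k}{t_k}\le C_\Xi,\qquad \sum_{k<n}\frac{\xi_k^2}{t_k}\le C\log t_n+C_\Xi .\tag{19}$$

*Step 3: The feedback through the weights.* By (6), for dominant $i,j$,
$$\min(1,|g^i_k-g^j_k|)\le C(\varepsilon\xi_k+\delta_k).$$
Since $\hat\omega^i_{k+1}\propto\hat\omega^i_ke^{g^i_k}$, it follows that
$$\sum_i|\hat\omega^i_{k+1}-\hat\omega^i_k|\le C(\varepsilon\xi_k+\delta_k).$$
Put $A_k=\sum_{j<k}\nabla\Lambda(\vartheta_j)$. The changes of the weights sum to zero, so
$$\hat S_{k+1}-\hat S_k=\sum_i\hat\omega^i_{k+1}(S^i_{k+1}-S^i_k)+\sum_i(\hat\omega^i_{k+1}-\hat\omega^i_k)(S^i_k-A_k).$$
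Combining (5), (6) and (18), we get for $n_0\le k<\tau$
$$|H_k|\le C\xi_k+C(\varepsilon\xi_k+\delta_k)\big(\Xi t_k^{1/2+\eta}+J_k\big).\tag{20}$$

For $k<\tau$ we have $J_{k+1}-J_k\le\gamma\xi_k|H_k|/t_k$, and the later increments vanish. For $k<\min(n_0,\tau)$ we use $|H_k|\le Cn_0$. These initial terms contribute at most $C_\Xi n_0^2m^{\eta-1}\le C_\Xi m^{3\eta}$ to $J$. By (19) and (20), for all $j\le n$,
$$J_j\le C_\Xi t_n^{1/2}+\sum_{k<j}a_k\big(\Xi t_n^{1/2+\eta}+J_k\big),\qquad a_k=C\,\frac{\varepsilon\xi_k^2+\xi_k\delta_k}{t_k}.$$
By (19), $\sum_{k<n}a_k\le C_1\varepsilon\log t_n+C_\Xi$. The discrete Gronwall inequality, applied to $\Xi t_n^{1/2+\eta}+J_j$, gives
$$J_n\le C_\Xi\, t_n^{1/2+\eta+C_1\varepsilon}.$$
As $C_1$ is deterministic and independent of $\varepsilon$, we may require $C_1\varepsilon\le\eta$. Then $J_n\le C_\Xi t_n^{1-\beta}$.

*Step 4: The bound on $E_n$.* By Theorem 6.1, $E_n=S_n-A_n$ for $n\le\tau$. If $n\ge n_0$, then (5) and (18) give
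$$|E_n|\le C+\zeta_n+CJ_n\le C_\Xi t_n^{1-\beta}.$$
If $n<n_0$, then $|E_n|\le Cn_0\le C_\Xi t_n^{1-\beta}$. Thus $\Upsilon\le C_\Xi$. ∎

## VIII. CONCLUSION

For finite irreducible HMMs with a locally constant zero pattern, recursive maximum likelihood with gain $\gamma/(n+m)$ converges locally if the parameterization is analytic, or if it is $C^2$ and the divergence rate has a non-singular Hessian. Positivity, aperiodicity and filter stability are not needed, and in the analytic case neither is identifiability. We have not addressed global convergence, the limit distribution, or true parameters at which the zero pattern changes.
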